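\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{mythm}{Theorem}
\newtheorem{mylem}{Lemma}
\newtheorem{myprop}{Proposition}
\theoremstyle{definition}
\newtheorem{myrmk}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\begin{center}
{\Large\bf Almost All Admissible Substochastic Inverse Eigenvalue Problems with Real Spectrum Are Solvable}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:} The substochastic inverse eigenvalue problem with eigenvector constraints asks for a phase-type representation with exactly as many states as poles. It has two evident necessary conditions: the power sums of the poles and the prescribed probabilities must be nonnegative. We prove that, for real poles, these conditions are asymptotically almost surely sufficient. Fix the dominant eigenvalue and draw the other $n$ uniformly among the real lists with nonnegative power sums. With probability tending to one as $n\to\infty$, a single explicit matrix of order $n+1$ solves the problem for all data whose normalized probabilities exceed a fixed, arbitrarily small multiple of the size of the residues. If the direction of the residue vector is uniform subject to nonnegativity alone, the problem is again solvable with probability tending to one. In particular, the normalized real spectra of nonnegative matrices fill a fraction $1-o(1)$ of the volume allowed by the trace conditions, with no zeros appended.

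\section{Introduction}

A discrete phase-type distribution is the law of the absorption time of a finite Markov chain. The number of transient states is at least the degree of the generating function, and the minimal representation problem asks when this bound is attained. For distinct real poles, Liu, Yao and Zhang \cite{LYZ} recast this question as a {\sf substochastic inverse eigenvalue problem (SstIEP)} with eigenvector constraints. They proved that the limit points of an alternating minimization method are stationary, and tested the method on randomly selected data. Their experiments raise a question that a local method cannot answer: {\it which instances of large order are solvable}?

Two conditions are necessary. The power sums of the prescribed eigenvalues are traces of nonnegative matrices, so they are nonnegative, and so are the prescribed probabilities. We call such data {\it admissible}. Under mild strictness assumptions, each condition is sufficient for its own part of the problem if extra states are allowed. For spectra this is the theorem of Boyle and Handelman \cite{BH}, made constructive by Laffey \cite{Laffey}; for distributions see \cite{OC,Maier}.

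At the prescribed order much less is known. There are criteria in small orders \cite{Ben,VG} and many sufficient conditions for spectra \cite{JMPP}. A simple general criterion is unlikely: the real nonnegative inverse eigenvalue problem is NP-hard \cite{BC}, and minimal positive realization with unrestricted poles is complete for the existential theory of the reals \cite{Liu}. The closest earlier work on the size of the solvable set that we know is that of Paparella and Taylor \cite{PT}, who bound the volume of the realizable real spectra from above using the first power sum.

In this paper we show that all further obstructions together affect only a vanishing fraction of the admissible real data. Let ${\cal T}_n$ be the set of $(z_1,\ldots,z_n)\in[-1,1]^n$ with $1+\sum_i z_i^k\ge0$ for all $k$. Theorem \ref{main} states that, for all but a fraction $o(1)$ of the volume of ${\cal T}_n$:
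\begin{itemize}
\item $(1,z_1,\ldots,z_n)$ is the spectrum of a positive stochastic matrix of order $n+1$, so the Boyle--Handelman theorem needs no zeros;
\item one matrix solves the SstIEP for all eigenvector constraints that are admissible with a fixed, arbitrarily small margin;
\item the solvable residue vectors fill a fraction $1-o(1)$ of the solid angle of the admissible ones.
\end{itemize}

The proof has three parts. We first show that eigenvalues of a nonnegative matrix can be moved slightly in a direction that increases all traces, provided that other prescribed eigenvalues are spent on a long, nearly deterministic delay. We then split a regular spectrum into groups to which this applies. Finally, we show that regularity survives conditioning on the rare event ${\cal T}_n$.

Several ingredients are classical. Invariant cones come from \cite{OMK}, and the delays are two-step versions of Coxian chains, written in the polynomial basis of \cite{HZ}. Our feedback step is rank-one pole placement. Reaching a spectrum through shrunken copies of itself was suggested by the construction in \cite{Laffey}.

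Throughout, vectors are rows, ${\bf 1}$ is the vector of ones, and inequalities between matrices are entrywise. The letters $c,C$ denote positive constants that may change from line to line and never depend on $n$.

Section \ref{form} formulates the problem and the random model. Section \ref{cons} gives the construction. Section \ref{rand} treats random instances and proves the main theorem, with one Gaussian estimate left to the Appendix. Section \ref{conc} concludes.

\section{Problem Formulation}\label{form}

We index from zero, so all matrices have order $n+1$. Let $\lambda=(\lambda_0,\ldots,\lambda_n)$ and $\beta=(\beta_0,\ldots,\beta_n)$ be real, with
\[
1>\lambda_0>|\lambda_1|>\cdots>|\lambda_n|>0,\qquad \beta{\bf 1}^\top=1.
\]
The following two problems are those of \cite{LYZ}.

\medskip\noindent{\bf Problem 1}: {\it Decide whether there are real matrices $A$ and $P$ with}
\begin{equation}\label{P1}
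PA=\diag(\lambda)P,\quad P{\bf 1}^\top={\bf 1}^\top,\quad \beta P\ge0,\quad A\ge0,\quad A{\bf 1}^\top\le{\bf 1}^\top.
\end{equation}
{\bf Problem 2}: {\it Construct $A$ and $P$ when they exist.}

\medskip
Put $z_i=\lambda_i/\lambda_0$ and $Z=\{z_0,\ldots,z_n\}$, so that $z_0=1$. The {\it residues} are $r_i=(1-\lambda_i)\beta_i$. For integers $k\ge0$ let
\[
s_k=\sum_{i=0}^n z_i^k,\qquad h_k=\sum_{i=0}^n r_iz_i^k,\qquad
\|r\|_*=\max_{0\le m\le n}\frac1{m+1}\sum_{i=0}^m|r_i|\le\max_i|r_i|.
\]

\begin{myrmk}
If \eqref{P1} holds, then $P$ is nonsingular and $\lambda_0^ks_k=\operatorname{tr}A^k$. Moreover, $\lambda_0^kh_k=\beta PA^k(I-A){\bf 1}^\top$ is the probability that the chain with initial law $\beta P$ and transient matrix $A$ is absorbed at time $k+1$. Hence solvability implies
\begin{equation}\label{nec}
s_k\ge0\quad\text{and}\quad h_k\ge0\qquad\text{for all }k\ge0.
\end{equation}
\end{myrmk}

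\begin{myrmk}\label{sharp}
Conditions \eqref{nec} are not sufficient. Suppose that $Z$ contains $1>a>b>0$. For each $j$, choose $r$ supported on these three points with $r_0>0$ and $h_j=h_{j+1}=0$. A three-term exponential sum has at most two real zeros, counted with multiplicity, so all other $h_k$ are positive. For a solvable instance, the set $\{k:h_k>0\}$ is determined by the zero patterns of $\beta P$, $A$ and $(I-A){\bf 1}^\top$. Thus only finitely many $j$ give solvable instances.
\end{myrmk}

A {\it random admissible spectrum} is obtained by drawing $(z_1,\ldots,z_n)$ uniformly from ${\cal T}_n$ and sorting by modulus; $\lambda_0\in(0,1)$ is arbitrary. For a {\it random admissible instance} we then draw the direction of $r$ uniformly from the part of the unit sphere where all $h_k\ge0$. The length of $r$ is fixed by $\beta{\bf 1}^\top=\sum_k\lambda_0^kh_k=1$.

\section{Constructive Approach}\label{cons}

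A {\it system} on a finite set $\Lambda$ of real numbers is a family of $|\Lambda|$ functions $\Lambda\to\mathbb R$ whose conical hull contains the constant $1$ and is mapped into itself by multiplication by the variable $z$. The hull contains all monomials, so a system is a basis of $\mathbb R^\Lambda$.

The largest element $\mu$ of $\Lambda$ is its {\it top}. We call $\Lambda$ {\it $W$-tame} if it has a system whose members satisfy $|\varphi(z)|\le W\varphi(\mu)$ on $\Lambda$. Then $\varphi(\mu)>0$, and applying the bound to the monomials gives $|z|\le\mu$ on $\Lambda$. These notions are invariant under positive scaling of $\Lambda$.

\begin{mylem}\label{sol}
A system on $Z$ determines matrices $A,P$ that satisfy \eqref{P1} for every $\beta$ such that $\sum_ir_i\varphi(z_i)\ge0$ for all members $\varphi$.
\end{mylem}

\begin{proof}
Let $\Phi$ be the matrix whose columns are the members. There are $A_0\ge0$ and $u\ge0$ with $\diag(\lambda)\Phi=\Phi A_0$ and $\Phi u^\top={\bf 1}^\top$. The vectors $A_0^ku^\top$ span $\mathbb R^{n+1}$, so $w^\top=\sum_kA_0^ku^\top$ is positive. Put $D=\diag(w)$, $A=D^{-1}A_0D$ and $P=(I-\diag(\lambda))\Phi D$. Then $PA=\diag(\lambda)P$, $P{\bf 1}^\top=\Phi u^\top$, $A{\bf 1}^\top={\bf 1}^\top-D^{-1}u^\top$ and $\beta P=r\Phi D$.
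\end{proof}

Part (i) of the next lemma is the companion form of Sule\u{\i}manova's theorem; see \cite{Fri,JMPP}.

\begin{mylem}\label{ops}
\begin{itemize}
\item[\rm(i)] A set $\{a,-b_1,\ldots,-b_m\}$ with $m\ge0$, $a,b_j>0$ and $\sum b_j\le a$ is $1$-tame. We call such a set {\rm basic}.
\item[\rm(ii)] Let $\Phi$ be a system on $\Lambda$, and let $a\ge b>0$ with $a,-b\notin\Lambda$. Then $1$, $z$ and the functions $(z-a)(z+b)\varphi$, $\varphi\in\Phi$, form a system on $\Lambda\cup\{a,-b\}$.
\item[\rm(iii)] Let $\Phi$ be a system on $\Lambda$. Replace each point $y$ of a subset $\Lambda'$ by $y+d_y$, where the new points are distinct and outside $\Lambda$. Write
\[
q(z)=\prod_{y\in\Lambda'}\frac{z-y-d_y}{z-y}=1-\sum_{y\in\Lambda'}\frac{\rho_y}{z-y}.
\]
If $\rho(\varphi):=\sum_y\rho_y\varphi(y)\ge0$ for all $\varphi\in\Phi$, then the functions
$\varphi^\sharp(z)=q(z)\varphi(z)+\sum_y\rho_y\varphi(y)/(z-y)$ form a system on the new set. The first term is read as $0$ at the new points.
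\item[\rm(iv)] Let $\Lambda_0,\ldots,\Lambda_m$ be disjoint $2$-tame sets with tops $1=\mu_0>\mu_1>\cdots>\mu_m$. Let $\omega_j>0$ satisfy $\sum_{j\ge1}\omega_j/|z-\mu_j|\le1/2$ on $\Lambda_0$. Then the union has a system whose members satisfy $\varphi(1)>0$ and
\[
\frac{|\varphi(z)|}{\varphi(1)}\le
\begin{cases}
3(1-\mu_j)/\omega_j,& z\in\Lambda_j,\ j\ge1,\\
6+3\max_{j\ge1}(1-\mu_j)/|z-\mu_j|,& z\in\Lambda_0.
\end{cases}
\]
\end{itemize}
\end{mylem}

\begin{proof}
(i) The elementary symmetric functions $\sigma_j$ of $b_1,\ldots,b_m$ satisfy $\sigma_{j+1}\le\sigma_1\sigma_j\le a\sigma_j$. So all nonleading coefficients of $(z-a)\prod(z+b_j)$ are nonpositive, and $1,z,\ldots,z^m$ is a system.

(ii) Use $z^2=(z-a)(z+b)+(a-b)z+ab$.

(iii) The map $\varphi\mapsto\varphi^\sharp$ is linear, $1^\sharp=1$, and $z\varphi^\sharp=(z\varphi)^\sharp+\rho(\varphi)$.

(iv) On $\Lambda_0$ put $\theta(z)=(1+\sum_{j\ge1}\omega_j/(z-\mu_j))^{-1}\in[2/3,2]$. For a function $\varphi$ on $\Lambda_0$, let $\iota_0\varphi$ be $\theta\varphi$ on $\Lambda_0$. For $\varphi$ on $\Lambda_j$ with $j\ge1$, let $\iota_j\varphi$ be $\varphi$ on $\Lambda_j$ and $\omega_j\varphi(\mu_j)\theta(z)/(z-\mu_j)$ on $\Lambda_0$. All other values are zero. Then
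\[
\sum_{j\ge0}\iota_j1=1,\qquad z\,\iota_0\varphi=\iota_0(z\varphi),\qquad
z\,\iota_j\varphi=\iota_j(z\varphi)+\omega_j\varphi(\mu_j)\,\iota_01 .
\]
Hence the images of the given systems form a system. The bounds follow from the definitions.
\end{proof}

A {\it delay} is a sequence $(a_j,-b_j)$, $1\le j\le N$, with $0<b_j<a_j<1$. Put $t_j=1/((1-a_j)(1+b_j))\ge1$ and
\begin{equation}\label{ej}
e_j(z)=t_j(z-a_j)(z+b_j)=1-t_j(1-z^2)+t_j(a_j-b_j)(1-z),
\end{equation}
and let $Q_l=e_1\cdots e_l$. Applying Lemma \ref{ops}(ii) for $j=N,\ldots,1$ turns a system $\Phi$ into the system
\begin{equation}\label{del}
Q_l,\quad zQ_l\quad(0\le l<N),\qquad Q_N\varphi\quad(\varphi\in\Phi).
\end{equation}
For a suitable delay, $Q_l$ is close to a monomial and $Q_N\varphi$ is concentrated at the top. The condition in Lemma \ref{ops}(iii) then becomes a trace condition.

\begin{mylem}\label{move}
There is an absolute constant $c_1>0$ with the following property. Let $0<\varepsilon\le1$ and $\xi=c_1\varepsilon$. Let $\Lambda$ be $W$-tame with top $1$, and take a delay with $b_1<a_1<\cdots<b_N<a_N<\min_{z\in\Lambda}|z|$. Let $1\in\Lambda'\subseteq\Lambda$ and $V=\max_{y\in\Lambda'}(1-y^2)$, and let $d_y$, $y\in\Lambda'$, be real numbers with $D=\sum|d_y|>0$. Assume that
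\begin{itemize}
\item[\rm(a)] $\sum_yd_yy^k\ge\varepsilon D$ for all $k\ge0$;
\item[\rm(b)] each $y\in\Lambda'$ is at distance at least $D/\xi$ from every other point of $\Lambda$ and of the delay;
\item[\rm(c)] $\sum_j\big(|t_j-\ell_j|V+\ell_j(\ell_j-1)V^2+2t_j(a_j-b_j)\big)\le\xi$ for some integers $\ell_j\ge1$;
\item[\rm(d)] $W\exp\big(-(1-z^2)\sum_jt_j\big)\le\xi$ for all $z\in\Lambda\setminus\{1\}$.
\end{itemize}
Then the set obtained by replacing each $y\in\Lambda'$ by $y+d_y$ and adding the points of the delay is $2$-tame.
\end{mylem}

\begin{proof}
We may discard the $y$ with $d_y=0$. Normalize the given system by $\varphi(1)=1$ and form \eqref{del}. At each point of the enlarged set, $Q_l$ either vanishes or is a product of nonnegative factors. By \eqref{ej}, (c) and (d),
\[
0\le Q_l\le e^\xi,\qquad |Q_N(z)\varphi(z)|\le\xi e^\xi\quad(z\ne1).
\]
Thus every member of \eqref{del} equals $1$ at $1$ and has modulus at most $e^\xi$. On $\Lambda'$, the $j$th term in (c) bounds $|e_j-z^{2\ell_j}|$. So $Q_l$ and $zQ_l$ are within $\xi e^\xi$ of monomials there.

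By (b),
\[
\rho_y=d_y\prod_{y'\ne y}\Big(1-\frac{d_{y'}}{y-y'}\Big)=d_y(1+O(\xi)).
\]
Condition (d) forces $|y|<1$ for $y\ne1$, so $k\to\infty$ in (a) gives $d_1\ge\varepsilon D$. Together with (a), this shows that $\rho(\psi)\ge(\varepsilon-C\xi)D\ge0$ for every member $\psi$ of \eqref{del}. Lemma \ref{ops}(iii) therefore applies. By (b) again, $\psi^\sharp(y+d_y)=\psi(y)+O(\xi)$, and $\psi^\sharp=\psi+O(\xi)$ at the points that stay. The new top is $1+d_1$, and the claim follows for small $c_1$.
\end{proof}

We now describe the spectra that we can handle. Fix
\[
\kappa=10^{-3},\qquad\gamma=10^{-5},\qquad\eta=(\log n)^{-1/3}.
\]
The {\it depth} of $z$ is $x(z)=n(1-|z|)$. A {\it pair} consists of points $a,-b\in Z$ with $a>b>0$ that are the only two points with depth in some cell $[3j,3j+3)$, $j\in\mathbb Z$. It is {\it close} if $a-b\le\eta/n$ and {\it wide} if $a-b\ge1/n$. Let $c_0>0$ be a small absolute constant, chosen in Section \ref{rand}. For $K\ge1$, we call $Z$ {\it $K$-regular} if the following hold.
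\begin{itemize}
\item[(R1)] For $0\le x\le y\le n$, the number of points of each sign with depth in $[x,y]$ differs from $(y-x)/2$ by at most $K(1+y)^\gamma(1+y-x)^{1/2}$.
\item[(R2)] $|x(z)-x(z')|\ge K^{-1}(1+x(z))^{-10}$ for distinct $z,z'\in Z$.
\item[(R3)] Each depth interval $[x,y]\subseteq[0,n]$ with $y\ge K$ and $y-x\ge y^{1/20}$ contains at least $c_0(y-x)$ wide pairs. If also $y\ge n^{1/10}$, it contains at least $c_0\eta(y-x)$ close pairs.
\item[(R4)] $s_k\ge K^{-1}(1+n/k)^{1/2-2\gamma}$ for all odd $k$.
\end{itemize}
In the rest of this section constants may depend on $K$. By (R1) and (R2),
\begin{equation}\label{count}
x(z_i)\ge1/K\quad(i\ge1),\qquad \#\{i\ge1:x(z_i)\le x\}\le Cx\quad(x\ge0).
\end{equation}

\begin{myprop}\label{split}
Let $Z$ be $K$-regular, with $n$ large in terms of $K$. After any family of close pairs of depth at least $n^{0.4}$ is removed, the rest of $Z$ can be partitioned into $2$-tame sets.
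\end{myprop}

Here is the plan. We write the odd power sums as a sum of nonnegative pieces, one for each dyadic depth, plus a remainder. Each piece is shared among so many groups that one application of Lemma \ref{move} realizes each group. The leftover points form basic sets, except for boundedly many near $\pm1$. These are realized by boundedly many further applications of Lemma \ref{move}.

\begin{proof}[Proof of Proposition \ref{split}]
The {\it counting function} of a subset of $Z$ is $x\mapsto\sum_{x(z)\le x}\sgn z$, the sum being over the subset. For a function $G$ on $[0,n]$, define the average
\[
M_kG=\frac kn\int_0^nG(x)(1-x/n)^{k-1}dx .
\]
For odd $k$, $M_k$ sends a counting function to the $k$th power sum of its subset. Let $F$ be the counting function of $Z$, and put $f(x)=x^{1/2-2\gamma}/K$. The weight in $M_k$ has mean $n/(k+1)$ and mass at least $1/2$ beyond $n/(2k)$. With Jensen's inequality, this gives
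\begin{equation}\label{Mf}
c(n/k)^{1/2-2\gamma}\le M_kf\le K^{-1}(n/k)^{1/2-2\gamma}.
\end{equation}
By (R4), $G=F-f$ satisfies $M_kG\ge0$ for odd $k$. Extend all functions by zero to $x<0$. By (R1),
\begin{equation}\label{hold}
|G(y)-G(x)|\le C(1+y)^\gamma(1+y-x)^{1/2}\qquad(x\le y,\ 0\le y\le n).
\end{equation}

\medskip\noindent{\bf Step-a: Dyadic pieces.}
For $J\le n/2$ put $S_JG(x)=G\big(n(x-J)/(n-J)\big)$, and put $S_nG=0$. The argument of $G$ lies in $[x-2J,x]$, and $M_kS_JG=(1-J/n)^kM_kG$.

Let $L_0$ be a large constant, fixed in Step-d; the constants before that step do not depend on it. Take $L=n2^{-i}\in[L_0,2L_0)$ and let $J$ run through $L,2L,\ldots,n/2$. The functions $G_J=S_JG-S_{2J}G$ sum to $S_LG$. Each vanishes on $[0,J)$, has $M_kG_J\ge0$ for odd $k$, and satisfies $|G_J(x)|\le CJ^{1/2}x^\gamma$. Put
\[
X=\min\{J^{1+\kappa},\,n-n^{1-\kappa}\},\qquad H_J=(G_J+J^{1/2-\kappa/3})\,1_{[J,X]}.
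\]
By \eqref{hold}, for $x,y\in[J,X]$,
\begin{equation}\label{H}
|H_J(x)|\le J^{1/2+2\gamma},\qquad |H_J(x)-H_J(y)|\le J^{2\gamma}(1+|x-y|)^{1/2}.
\end{equation}

We claim that $M_kH_J\ge0$ for odd $k$. Write $w(x)=(1-x/n)^{k-1}$ and $B=J^{1/2-\kappa/3}\int_J^Xw$. It suffices to bound either $\int_X^n|G_J|w$ or $|\int_0^XG_Jw|$ by $B$.

\emph{Case 1:} $X=n-n^{1-\kappa}$. The first integral is at most $CJ^{1/2}n^{1-\kappa+\gamma}w(X)$, whereas $B\ge J^{1/2-\kappa/3}nw(X)/4$.

\emph{Case 2:} $X=J^{1+\kappa}$ and $k-1\ge(n/X)\log^2J$. For $x\ge X$ we have $w(x)\le w(2J)\exp(-x\log^2J/(2X))$. So the first integral is at most $w(2J)\le B$.

\emph{Case 3:} $X=J^{1+\kappa}$ and $k-1<(n/X)\log^2J$. Here $J\le n/4$. For $x\le X$, a change of variable shows that $\int_0^xS_JG$ and $\int_0^xS_{2J}G$ are both within $CJX^{1/2+\gamma}$ of $\int_0^xG$. Integration by parts gives
\[
\Big|\int_0^XG_Jw\Big|\le CJX^{1/2+\gamma}\le J^{3/2+\kappa/2+2\gamma}.
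\]
Since $w\ge1/2$ up to $X/(2\log^2J)$, we have $B\ge cJ^{3/2+2\kappa/3}/\log^2J$, which is larger. This proves the claim.

\medskip\noindent{\bf Step-b: The groups of scale $J$.}
Put
\begin{gather*}
g=\lceil J^{1/2+11\kappa}\rceil,\qquad \sigma=J^{1/2-16\kappa},\qquad \Delta=g\sigma\sim J^{1-5\kappa},\\
u_*=J^{3/2-\kappa}/g\sim J^{1-12\kappa},\qquad
\ell=\lceil n/J^{1+20\kappa}\rceil,\qquad N=\lceil J^{33\kappa}\rceil .
\end{gather*}
A {\it dipole} with site $x$ and length $u\in\mathbb R$ consists of a positive and a negative point of $Z$ whose depths are within $J^{0.6}$ of $x-u/2$ and $x+u/2$, respectively. For $1\le i\le g$, the $i$th group consists of:
\begin{itemize}
\item a leading dipole $(a_*,-b_*)$ with site $J/2+iJ/(4g)$ and length $u_*$;
\item a dipole $(a'_p,-b'_p)$ with site $p\sigma$ and length $\sigma H_J(p\sigma)$, for each integer $p\equiv i\pmod g$ with $p\sigma\in[J,X]$;
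\item a delay of $N$ wide pairs with depths within $J^{0.7}$ of the depth of $\mu\sqrt{1-1/\ell}$, where $\mu=(a_*+b_*)/2\ge1/2$.
\end{itemize}
We choose all these points from wide pairs not yet touched, in increasing order of $J$. The scales up to $J$ use at most $CJ^{0.55}$ points, all with depths in $[L/4,3J^{1+20\kappa}]$. By (R3), each choice for a dipole is made among at least $c_0J^{0.6}$ wide pairs, and each choice for a delay among at least $c_0J^{0.7}$. So the choices are possible.

We show that each group is $2$-tame. Put $y_p=(a'_p+b'_p)/2$ and $\Lambda=\{\mu,-b_*\}\cup\{\pm y_p\}_p$. Start from the basic set $\{\mu,-b_*\}$ and add the $\pm y_p$ in decreasing order by Lemma \ref{ops}(ii). This shows that $\Lambda$ is $1$-tame. Move $\mu$ by $(a_*-b_*)/2$, and move both $y_p$ and $-y_p$ by $d_p=(a'_p-b'_p)/2$. The result is the set of dipole points of the group. We check the conditions of Lemma \ref{move}, after division by $\mu$, with $\varepsilon=J^{-3\kappa}$.

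(a) By \eqref{H}, $nD\le CJ^{1-10\kappa+2\gamma}$, so $\varepsilon nD=o(u_*)$. The top contributes $(1/2+o(1))u_*\mu^k$ to $n\sum d_yy^k$. For odd $k$ the other terms cancel. For even $k$ they form a Riemann sum of mesh $\Delta$:
\begin{align*}
2n\sum_pd_py_p^k={}&\frac1g\int_J^XH_J(x)(1-x/n)^kdx\\
&+\mu^k\,O\Big(\frac{XJ^{2\gamma}\Delta^{1/2}}g+\frac{\Delta J^{1/2+2\gamma}}g+\frac{XJ^{0.6}}\Delta\Big).
\end{align*}
The first error comes from the oscillation of $H_J$. The second comes from the variation of the monotone weight and from the end cells, and the third from the tolerance in the lengths. Each is $o(u_*)$. The integral is nonnegative by Step-a, so (a) holds.

(b) The points $\pm y_p$ have depth at most $X+J^{0.6}$. The delay has depth at least $J^{1+20\kappa}/5$ if $\ell\ge2$, and at least $n-J^{0.7}$ if $\ell=1$. So it lies deeper than $\Lambda$, and all distances in (b) are at least $\Delta/(2n)$. Finally, $nD/\Delta\le CJ^{-5\kappa+2\gamma}=o(\varepsilon)$.

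(c) We have $1/t_j=1/\ell+O(J^{0.7}/n)$ and $\ell\le n/J$, so $t_j=\ell(1+O(J^{-0.3}))$. Also $V\le4X/n$, $\ell(\ell-1)\le2n^2J^{-2-40\kappa}$ and $a_j-b_j\le C/n$. With $\ell_j=\ell$, the sum in (c) is at most $CN(J^{\kappa-0.3}+J^{-38\kappa})=o(\varepsilon)$.

(d) For $z\ne\mu$ in $\Lambda$ we have $1-(z/\mu)^2\ge cu_*/n$. Since $\sum t_j\ge N\ell/2$, the left side of (d) is at most $\exp(-cJ^\kappa)$.

\medskip\noindent{\bf Step-c: The leftover points.}
Let $\widehat H_J$ be the counting function of all nonleading dipoles of scale $J$, and put $\varrho=J^{1-14\kappa}$. Only sites within $\varrho$ of $x$ contribute to $\widehat H_J(x)$.

Let $x\in[J+\varrho,X-\varrho]$. By \eqref{H}, these sites have lengths $\sigma H_J(x)+O(\sigma J^{1/2-6\kappa})$, and this error also exceeds $J^{0.6}$. So, with $O(J^{1/2-6\kappa})$ exceptions, a site contributes $\sgn H_J(x)$ if it is within $\sigma|H_J(x)|/2$ of $x$, and zero otherwise. Hence
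\[
\widehat H_J(x)=H_J(x)+O(J^{1/2-6\kappa})=G_J(x)+O(J^{1/2-\kappa/3}).
\]
Within $\varrho$ of $J$, \eqref{hold} shows that both $G_J$ and $\widehat H_J$ are $O(J^{1/2-\kappa/3})$. For $x\ge X-\varrho$, both are $O(J^{1/2}x^{2\gamma})$. The leading dipoles add $O(gu_*/J)=O(J^{1/2-\kappa})$ on $[J/4,J]$ and nothing elsewhere.

Reserve the close pairs with depths in $[n^{0.2},n^{0.3}]$ for Step-e. Different pairs occupy different cells, so the delays, the reserved pairs and the removed pairs together contribute $0$ or $1$ at each depth. Now sum over $J$. The points set aside so far have counting function $S_LG+R$, where $R=0$ on $[0,L/4)$ and, with $n_1=n-2n^{1-\kappa}$,
\[
|R(x)|\le Cx^{1/2-\kappa/3}\quad(x\le n_1),\qquad |R(x)|\le Cn^{1/2+2\gamma}\quad(x>n_1).
\]
For the first bound we used that $X-\varrho\le x\le n_1$ implies $J^{1+\kappa}\le2x$.

Next set aside $\lceil n^{1/2-\kappa/2}\rceil$ basic sets. Each consists of one point in $[1/3,1/2]$ and $\lfloor n^\kappa/9\rfloor$ negative points with moduli in $[2n^{-\kappa},3n^{-\kappa}]$. By (R3), untouched wide pairs supply them. Their counting function is zero before $n/2$, at most $2n^{1/2-\kappa/2}$ everywhere, and at most $-cn^{1/2+\kappa/2}$ beyond $n_1$. Therefore the counting function $F_1$ of the leftover points satisfies
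\begin{equation}\label{F1}
F_1(x)\ge F(x)-S_LG(x)-Cx^{1/2-\kappa/3}1_{\{x\ge L/4\}}\qquad(0\le x\le n).
\end{equation}

\medskip\noindent{\bf Step-d: Reduction to a bounded set.}
For odd $k$, put $\theta=(1-L/n)^k$. By \eqref{Mf} and \eqref{F1},
\[
M_kF_1\ge(1-\theta)s_k+\theta M_kf-CL^{-\kappa/4}(n/k)^{1/2-2\gamma}.
\]
Use (R4), \eqref{Mf}, and the bound $\theta\le1/2$ for $k\ge n$. We can then fix $L_0$ so large that $M_kF_1\ge2\delta$ for all odd $k$, with a constant $\delta\in(0,1/2)$. Since $F-S_LG=f+(G-S_LG)$, \eqref{hold} and \eqref{F1} also give a constant $X_1\ge1$ with $F_1(x)\ge x^{1/3}$ for $x\ge X_1$.

Let $Y_0\ge X_1$ be a large constant, and let $Y$ minimize $F_1$ on $[Y_0,n]$. Then $Y^{1/3}\le F_1(Y_0)\le CY_0$, so $Y$ is bounded. By minimality, the leftover points deeper than $Y$ have a nonnegative counting function. Each negative point among them can therefore be matched to its own positive point of larger modulus, and they split into basic sets.

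Let $E$ be the set of leftover points of depth at most $Y$. It contains $1$ and has at most $m_0$ points, for a constant $m_0$. Its counting function is at least $1$ beyond $X_1$ and is bounded before $X_1$. So its odd power sums are at least $1-Ck/n\ge1/2$ for $k\le\tau_0n$, with $\tau_0>0$ independent of $Y_0$. For $k>\tau_0n$ they differ from $M_kF_1$ by at most $\sum_{x(z)>Y_0}e^{-\tau_0x(z)}$. By \eqref{count}, this is at most $\delta$ for large $Y_0$. Thus
\begin{equation}\label{E}
\sum_{z\in E}z^k\ge\delta\qquad\text{for all }k\ge1.
\end{equation}

\medskip\noindent{\bf Step-e: The bounded set.}
Put $\zeta=\delta/(2m_0)$, and let $\nu\in(0,1)$ be a small constant. Obtain $E_j$ from $E$ by dividing the positive points by $(1+\nu/n)^j$ and the negative points by $(1+(1+\zeta)\nu/n)^j$. Here $0\le j\le j_0=\lceil(Y+1)/(\zeta\nu)\rceil$. These sets have bounded depths. By (R2), their points are at mutual distances at least $c/n$, with $c$ independent of $\nu$.

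In $E_{j_0}$ every negative point is deeper than every positive one. The positive points are more numerous, because $F_1(Y)\ge1$. So $E_{j_0}$ is a union of basic sets. Lemma \ref{ops}(iv), with all weights a small multiple of $1/n$, shows that it is $W$-tame for a constant $W\ge2$.

We pass from $E_j$ to $E_{j-1}$ by Lemma \ref{move}, for $j=j_0,\ldots,1$. The points of earlier delays stay fixed, and we divide by the current top $\mu$. The displacements are $\nu y/n$ for $y>0$ and $(1+\zeta)\nu y/n$ for $y<0$. The negative points have been shrunk more than the positive ones, so \eqref{E} gives
\[
\sum_yd_yy^k\ge\frac\nu n\,\mu^{k+1}(\delta-\zeta m_0)
\]
for even $k$. For odd $k$ the same bound holds because all terms are positive. As $D\le2m_0\nu\mu/n$, condition (a) holds with $\varepsilon=\delta/(4m_0)$. Condition (b) holds if $\nu$ is small. Since $1-(z/\mu)^2\ge c/n$ for $z\ne\mu$, condition (d) holds once $\sum t_i\ge\tau n$, for a large constant $\tau$.

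A reserved pair of depth $x$ has $t_i$ comparable to $n/x$. By (R3), these numbers sum to at least $c\eta n\log n$, and $\eta\log n\to\infty$. Hence we can cut $j_0$ consecutive delays from the reserved pairs, shallowest first, each with $\tau n\le\sum t_i\le(\tau+1)n$. With $\ell_i=\lceil t_i\rceil$ and $V\le C/n$, the sum in (c) is at most $C(n^{-0.7}+n^{-0.2}+\eta)$, which tends to zero. Thus $E$ together with these delays is $2$-tame. Each unused reserved pair is a basic set. This completes the partition.
\end{proof}

One last delay takes care of the eigenvector constraint.

\begin{myprop}\label{det}
Let $K\ge1$ and $\varepsilon>0$, and let $n$ be large in terms of both. Every $K$-regular $Z$ has a system whose members satisfy $\varphi(1)>0$ and
\[
\sum_ir_i\varphi(z_i)\ge0\quad\text{whenever}\quad h_k\ge\varepsilon\|r\|_*\ \text{ for all }k\ge0.
\]
\end{myprop}

\begin{proof}
We use a delay in two parts. The first lists all close pairs with $a_j\le1/2$ in increasing order. By (R3) it has at least $c\eta n$ pairs, and $a_l\le ln^{-0.9}$ for $l\le n^{0.6}$. In this part $t_j\le3/2$ and $t_j-1\le2(a_j^2+\eta/n)$.

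For the second part, cut the depth range $[n^{0.4},n^{0.5}]$ into intervals of length $n^{0.1}$, and take $\lfloor\eta^2n^{0.1}\rfloor$ close pairs from each complete interval. The $j$th shallowest of these pairs has depth at least $j/\eta^2$. A pair with $x(a)=x$ has $n/(2x)\le t\le n/x$. So in this part
\begin{equation}\label{long}
t_j\le n^{0.6},\qquad \sum t_j\ge c\eta^2n\log n=cn(\log n)^{1/3}.
\end{equation}

Partition the rest of $Z$ by Proposition \ref{split}. Join the sets by Lemma \ref{ops}(iv) with $\omega_j=(1+x(\mu_j))^{-10}/(4Knj^2)$, which (R2) permits. By (R2) and \eqref{count}, the members of the resulting system satisfy
\begin{equation}\label{poly}
|\varphi(z)|\le C(1+x(z))^{13}\varphi(1).
\end{equation}
Add the delay to obtain the system \eqref{del} on $Z$. Its members are positive at $1$.

Normalize $\|r\|_*=1$. For $z\in Z\setminus\{1\}$ write $x=x(z)$ and $v=1-z^2\in[x/n,2x/n]$. By \eqref{count}, the sum of $|r_i|$ over $i\ge1$ with $v_i\le u$ is at most $Cnu$. Hence
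\begin{equation}\label{mom}
\sum_{i\ge1}|r_i|v_i^m e^{-Tv_i/4}\le Cn/T^{m+1}\qquad(T>0,\ m=0,1,2).
\end{equation}
Since $v\ge1/(Kn)$ and $a_j-b_j\le\eta/n$, formula \eqref{ej} gives $1-t_jv\le e_j\le1-t_jv/2$. So $|e_j|\le\max\{1,t_jv\}$ always, and $|e_j|\le e^{-t_jv/3}$ if $t_jv\le3/2$.

Fix $l\ge1$, and put $T=\sum_{j\le l}t_j$, $U=\sum_{j\le l}t_j(t_j-1)$ and $k=\lfloor T\rfloor$. We claim that, uniformly in $l$ and $r$,
\begin{equation}\label{app}
\sum_i|r_i|\,|Q_l(z_i)-z_i^{2k}|=o(1).
\end{equation}
The term $i=0$ vanishes. If $l$ is in the second part and $x>n^{0.4}/2$, then
\begin{equation}\label{deep}
|Q_l(z)|\le e^{-c\eta x}\prod_{j\ge1}\max\{1,2\eta^2x/j\}\le e^{-c\eta x+2\eta^2x}\le e^{-c\eta x/2},
\end{equation}
and $z^{2k}\le e^{-c\eta x}$. These terms contribute $o(1)$.

In all other cases $t_jv\le3/2$ for all $j\le l$. Taylor's formula gives $|(1-v)^t-1+tv|\le t(t-1)v^2$ for $t\ge1$. Replacing the factors one at a time, we get
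\[
|Q_l-(1-v)^T|\le2(Uv^2+2\eta T/n)e^{-Tv/3}.
\]
Moreover $T-k\le\min\{1,U\}$ and $-\log(1-v)\le v(1-v)^{-1/2}$, so
\[
|(1-v)^T-z^{2k}|\le\min\{1,U\}\,ve^{-Tv/4}.
\]
By \eqref{mom}, the remaining terms of \eqref{app} total at most
\[
C\big(nU/T^3+\eta+n\min\{1,U\}/T^2\big).
\]
If $l\le n^{0.6}$, then $T\ge l$ and $U\le Cl(l^2n^{-1.8}+\eta/n)$. For larger $l$ in the first part, $T\ge n^{0.6}$ and $U\le T$. In the second part, $T\ge c\eta n$ and $U\le n^{0.6}T$. In each case the total is $O(\eta+n^{-0.2})$, which proves \eqref{app}.

It follows that $\sum r_iQ_l(z_i)=h_{2k}+o(1)$ and $\sum r_iz_iQ_l(z_i)=h_{2k+1}+o(1)$ are positive. For $l=0$ these sums are $h_0$ and $h_1$. Finally, $r_0=\lim h_k\ge\varepsilon$, so \eqref{poly} gives
\[
\sum_ir_iQ_N(z_i)\varphi(z_i)\ge\varphi(1)\Big(\varepsilon-C\sum_{i\ge1}|r_i|(1+x(z_i))^{13}|Q_N(z_i)|\Big).
\]
For $x\le n^{0.4}/2$, \eqref{long} gives $|Q_N|\le\exp(-cx(\log n)^{1/3})$. For larger $x$ we have \eqref{deep}. By \eqref{count}, the last sum tends to zero.
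\end{proof}

\section{Random Instances}\label{rand}

Let $\PP$ be the law under which $z_1,\ldots,z_n$ are independent and uniform on $[-1,1]$ before sorting, and put $p=\PP({\cal T}_n)$. By the central limit theorem, power sums with widely separated odd indices are nearly independent and nearly symmetric, so $p\to0$. Unconditional estimates at bounded depth are therefore not enough. The next lemma shows that conditioning costs only a power of the depth, uniformly in $n$.

Let $A_J$ be the event that the number of $z_i$, $i\ge1$, of each sign with depth at most $J$ is within $J^{1/2+\gamma}$ of $J/2$. For $J\le n$, Bernstein's inequality gives $\PP(A_J^c)\le C\exp(-cJ^{2\gamma})$.

\begin{mylem}\label{cond}
There are absolute constants $C$ and $J_0$ such that the following hold.
\begin{itemize}
\item[\rm(i)] Let $J_0\le J\le n/2$, let $0\le M\le J^{1/2-2\gamma}$ be an integer, and let $u$ be real. Then, with $k$ ranging over odd integers,
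\[
\PP\big(A_J,\ \inf_ks_k\ge u\big)\le(1+CJ^{-\gamma})\,
\PP\big(\inf_ks_k\ge u,\ \min_{k\le n/J}s_k\ge u+M/2\big).
\]
\item[\rm(ii)] If $J\ge1$ and the event $B$ is determined by the set of points of depth at most $J$, then $\PP(B\mid{\cal T}_n)\le CJ^3\,\PP(B)^{1/2}$.
\end{itemize}
\end{mylem}

\begin{proof}
Throughout, $k$ is odd and $m$ is the number of $i\ge1$ with $x(z_i)\le J$.

(i) Condition on all moduli and on the signs of the deeper points. The positive points among the other $m$ form a uniform random subset. Making $M$ more of them positive decreases no $s_k$. For $k\le n/J$, it increases $s_k$ by at least $2M(1-J/n)^k\ge M/2$.

By the local LYM inequality \cite{Bol}, if a family occupies some fraction of the subsets of size $a$, then its supersets of size $a+M$ occupy at least that fraction of their level. On $A_J$ we have
\[
\binom ma\Big/\binom m{a+M}\le(1+CJ^{\gamma-1/2})^M\le1+CJ^{-\gamma}.
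\]
Summing over $a$ proves (i).

(ii) We first show that
\begin{equation}\label{tail}
\PP(s_k\ge0\text{ for all }k\ge n/J)\ge c/J\qquad(J\ge1).
\end{equation}
With probability at least $1/2$, the moduli satisfy $\sum_{i\ge1}|z_i|^{n/(2J)}\le4J$. Sort them, and put $j=\min\{n,\lceil16J^2\rceil\}$. Then $|z_j|^{n/(2J)}\le4J/j$, so $\sum_{i>j}|z_i|^k\le1$ for $k\ge n/J$. Independently, with probability at least $cj^{-1/2}$, the partial sums of $\sgn z_1,\ldots,\sgn z_j$ are nonnegative. In that case $\sum_{i=1}^jz_i^k\ge0$ by summation by parts. This proves \eqref{tail}.

Taking $J=n$ gives $p\ge c/n$, which settles (ii) for $J>n/2$. Each $s_k$ is increasing in every unsorted coordinate, and increasing events are positively correlated under a product measure \cite{Har}. Hence \eqref{tail} also gives
\begin{equation}\label{har}
\PP(s_k\ge0\text{ for all }k\le n/J)\le CJp .
\end{equation}

Now let $J\le n/2$ and put $p(u)=\PP(\inf_ks_k\ge-u)$. Let $p_m(u)$ be the same probability for a list made of $1$ and $n-m$ independent uniform points of depth greater than $J$. One point changes a power sum by at most $1$. So for $m'\le2J$,
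\[
p_m(u+m)\le p_{m'}(u+2m+4J-m').
\]
For the same reason, $p(u')\ge\sum_{m'}\PP(m=m')\,p_{m'}(u'-m')$ for every $u'$. Since $\PP(m\le2J)\ge1/2$, we obtain
\begin{equation}\label{res}
\PP\big(B,\ \inf_ks_k\ge-u\big)\le\EE[1_B\,p_m(u+m)]\le2\,\EE[1_B\,p(u+2m+4J)].
\end{equation}

Let $\Theta=\sup_{u\ge1}p(u)/u^3$. Take $J=u^3$ and $M=\lceil2u\rceil$, where $u$ is at least a large constant $u_0$ and $J\le n/2$. Use (i) and \eqref{har} on $A_J$, and \eqref{res} on $A_J^c$. This gives
\[
p(u)\le Cu^3p+2\Theta\,\EE[1_{A_J^c}(u+2m+4J)^3]\le Cu^3p+\Theta/2.
\]
With a larger $C$, the same bound holds for $u^3>n/2$ because $p\ge c/n$, and for $1\le u\le u_0$ by monotonicity. Thus $\Theta\le Cp$. Now \eqref{res} with $u=0$ and the Cauchy--Schwarz inequality give (ii).
\end{proof}

\begin{myprop}\label{reg}
$\displaystyle\lim_{K\to\infty}\liminf_{n\to\infty}\PP(Z\text{ is $K$-regular}\mid{\cal T}_n)=1$.
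\end{myprop}

\begin{proof}
For $J=1,2,4,\ldots$, let $B_J$ be the event that (R1) or (R3) fails with $1+y\in[J,2J)$, or that (R2) fails with $1+x(z)\in[J,2J)$. It is determined by the points of depth at most $5J$.

Under $\PP$ and for large $K$, the failure of (R1) has probability at most $CJ^2\exp(-cKJ^\gamma)$, by Bernstein's inequality for intervals with integer endpoints. The failure of (R2) has probability at most $CK^{-1}J^{-9}$, by a first moment bound.

Condition (R3) is void if $2J\le K$. Otherwise, compare the depths with a Poisson process of rate $1/2$ for each sign. By Stirling's formula, the law of the random points of depth at most $5J$ has density at most $C\sqrt J$ with respect to this process. In the Poisson process the cells are independent. Each holds a wide pair with probability at least $c$, and a close pair with probability at least $c\eta$. Close pairs are required only when $\eta\ge c(\log J)^{-1/3}$. For small $c_0$, Chernoff's bound shows that (R3) fails with probability at most $CJ^3\exp(-cJ^{1/40})$.

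By Lemma \ref{cond}(ii), these bounds give $\sum_J\PP(B_J\mid{\cal T}_n)\to0$ as $K\to\infty$, uniformly in $n$.

It remains to treat (R4). Let $\delta\in(0,1)$. Lemma \ref{cond}(i) with $u=0$ gives
\[
\PP\big(s_k<\tfrac12\lfloor J^{1/2-2\gamma}\rfloor\text{ for some odd }k\le n/J\ \big|\ {\cal T}_n\big)\le CJ^{-\gamma}+\PP(A_J^c\mid{\cal T}_n).
\]
By Lemma \ref{cond}(ii), the sum over dyadic $J\in[J_1,n/2]$ is at most $\delta$ if the dyadic constant $J_1$ is large. Outside these events, (R4) holds for $k\le n/J_1$ with an absolute $K$.

For the other $k$, consider $(1-\delta/n){\cal T}_n\subseteq{\cal T}_n$. This set has relative volume at least $1-\delta$. On it, $s_k\ge1-(1-\delta/n)^k\ge1-e^{-\delta/J_1}$ for $k>n/J_1$. So (R4) holds with conditional probability at least $1-2\delta$ once $K$ is large in terms of $\delta$.
\end{proof}

We can now state and prove the main result.

\begin{mythm}\label{main}
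Fix $\varepsilon>0$, and let $\lambda$ be a random admissible spectrum as in Section \ref{form}. Each of the following holds with probability tending to one as $n\to\infty$, uniformly in $\lambda_0$.
\begin{itemize}
\item[\rm(i)] The list $(1,z_1,\ldots,z_n)$ is the spectrum of a stochastic matrix of order $n+1$ with positive entries.
\item[\rm(ii)] There are matrices $A$ and $P$, depending only on $\lambda$, that solve {\bf Problem 1} for every $\beta$ such that $h_k\ge\varepsilon\|r\|_*$ for all $k\ge0$.
\item[\rm(iii)] If $(\lambda,\beta)$ is a random admissible instance, then {\bf Problem 1} is solvable.
\end{itemize}
\end{mythm}

\begin{myrmk}
Let ${\cal S}_n\subseteq{\cal T}_n$ consist of the points for which $(1,z_1,\ldots,z_n)$ is the spectrum of a nonnegative matrix of order $n+1$. Part (i) gives
\[
\operatorname{vol}({\cal S}_n)/\operatorname{vol}({\cal T}_n)\to1.
\]
Part (iii) says that a random admissible distribution has, with probability tending to one, phase-type order equal to its degree. By Remark \ref{sharp}, part (ii) is false for $\varepsilon=0$.
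\end{myrmk}

\begin{myrmk}
For $K$-regular spectra of large order and $\beta$ as in (ii), the proof also answers {\bf Problem 2}. The matrices come from greedy selections of points and the explicit formulas of Lemmas \ref{sol} and \ref{ops}. No optimization problem is solved and no initial value is needed.
\end{myrmk}

\begin{proof}[Proof of Theorem \ref{main}]
By Proposition \ref{reg}, it suffices to fix $K$ and consider $K$-regular spectra. Part (ii) then follows from Proposition \ref{det} and Lemma \ref{sol}.

For (i), note that the members of the system are positive at $1$. So the first row of $P$ is a positive left eigenvector of $A$, and $A^\top/\lambda_0$ is diagonally similar to a stochastic matrix $S$. For $0<t<1$, the matrix $(1-t)S+t{\bf 1}^\top{\bf 1}/(n+1)$ is positive and stochastic, with eigenvalues $1,(1-t)z_1,\ldots,(1-t)z_n$. Thus the set in (i) has at least $(1-t)^n$ times the volume of the $K$-regular set. Let $t\to0$.

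For (iii), take $r$ to be a standard Gaussian vector conditioned on $h_k\ge0$ for all $k$. Its direction has the required law. By Claim A in the Appendix, the probability that $\inf_kh_k<\varepsilon\|r\|_*$ tends to zero with $\varepsilon$, uniformly in $n$ and in the $K$-regular spectrum. Now apply (ii) and let $\varepsilon\to0$.
\end{proof}

\section{Concluding Remarks}\label{conc}

For real spectra of large order, the two evident necessary conditions decide the SstIEP on all but a vanishing fraction of the admissible data, in the uniform model of Section \ref{form}. The result is asymptotic only. We prove no rate of convergence, and the order required by our estimates is far beyond the range of the experiments in \cite{LYZ}. The construction uses nearly opposite real eigenvalues and one-way delays, so it covers neither complex spectra nor symmetric matrices. It would be interesting to find the true rate, and to decide whether the spectra of symmetric nonnegative matrices also fill almost all of ${\cal T}_n$.

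\section{Appendix}

\noindent{\bf Claim A.} {\it Let $Z$ be $K$-regular, and let $r$ be a standard Gaussian vector in $\mathbb R^{n+1}$ conditioned on the cone ${\cal C}=\{h_k\ge0\text{ for all }k\ge0\}$. There is $C=C(K)$ such that, for $0<\delta\le1$ and $R\ge C$,}
\[
\PP\big(\inf_kh_k<\delta\big)\le C\delta,\qquad \PP(\|r\|_*>R)\le C/R^2 .
\]

\begin{proof}
We use two known facts. Marginals of log-concave functions are log-concave \cite{Pre}. A standard Gaussian conditioned on a convex set with nonempty interior satisfies $\operatorname{Var}f\le\EE|\nabla f|^2$ for Lipschitz $f$ \cite{BL}. The cone ${\cal C}$ contains $(1,0,\ldots,0)$ in its interior.

We first show that $m=\EE r$ satisfies $|m_i|\le C$. By dominated convergence, it suffices to do this uniformly when only the constraints with $k\le k_{\max}$ are imposed. Put $u_k=(z_i^k)_i/\sqrt{s_{2k}}$. The trace conditions give
\[
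\langle u_k,u_l\rangle=s_{k+l}/\sqrt{s_{2k}s_{2l}}\ge0 .
\]
By (R1), $s_{2k}$ is comparable to $1+n/(k+1)$. Divide the indices of each parity into blocks: one block with $2^j\le k+1<2^{j+1}$ for each $2^j\le n$, and one block for the rest. Within a block, $\langle u_k,u_l\rangle\ge c$.

Let $\Gamma(t)$ be the unconditioned Gaussian measure of $\{r:\langle r,u_k\rangle\ge t_k\text{ for all }k\le k_{\max}\}$. It is positive, nonincreasing and log-concave. Hence there are $w_k\ge0$ with
\begin{equation}\label{sup}
\Gamma(t)\le\Gamma(0)\exp\Big(-\sum_kw_kt_k\Big)\qquad\text{for all }t .
\end{equation}
With $t_k=\langle a,u_k\rangle$, this reads
\[
\EE\, e^{-\langle a,r\rangle-|a|^2/2}\le\exp\Big(-\Big\langle a,\sum_kw_ku_k\Big\rangle\Big).
\]
Equality holds at $a=0$, so the gradients there agree, and $m=\sum_kw_ku_k$.

Fix a block $I$ and put $w_I=\sum_{k\in I}w_k$. Then $\langle m,u_k\rangle\ge cw_I$ for $k\in I$. Let $k_0=\min I$ and
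\[
f(\tau)=\sum_i(r_i-m_i)(\sgn z_i)^{k_0}|z_i|^\tau .
\]
The variance inequality and \eqref{count} give $\EE|f(k_0)|\le\sqrt{s_{2k_0}}$ and
\[
\EE|f'(\tau)|\le\Big(\sum_{i\ge1}|z_i|^{2\tau}\log^2|z_i|\Big)^{1/2}\le C\sqrt n\,\tau^{-3/2}.
\]
Integrating from $k_0$ yields $\EE\max_{k\in I}|\langle r-m,u_k\rangle|\le C$; for $I=\{0\}$ no integration is needed. So if $w_I$ exceeds a large constant, then $\min_{k\in I}\langle r,u_k\rangle\ge1$ with probability at least $1/2$. By \eqref{sup}, this probability is at most $e^{-w_I}$. Hence $w_I\le C$ for every block, and
\[
|m_i|\le\sum_k\frac{w_k}{\sqrt{s_{2k}}}\le C+C\sum_{2^j\le n}(2^j/n)^{1/2}\le C .
\]

The event $\inf_kh_k\ge\delta$ is the translate of ${\cal C}$ by $(\delta,0,\ldots,0)$. Its probability is $\EE\exp(-\delta r_0-\delta^2/2)\ge1-C\delta$, which is the first bound. By the variance inequality, $\sum_{i<2^j}|r_i|$ has mean at most $C2^j$ and variance at most $2^j$. Chebyshev's inequality, summed over $j$, gives the second bound.
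\end{proof}

\end{document}
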